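# A Short Proof of the Torpid Mixing Bounds for Parallel and Simulated Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the upper bounds of Woodard, Schmidler and Huber on the spectral gaps of swapping chains and of simulated tempering with uniformly proposed levels. Their bounds are $12\,\epsilon_{sc}$ and $192\,\epsilon_{st}^{1/4}$, where $\epsilon_{sc}$ and $\epsilon_{st}$ combine the persistence, conductance and overlap of a set. Under the same hypotheses we obtain $\frac32\epsilon_{sc}$ and $(3\epsilon_{st})^{1/2}$. The proof treats both chains together, using a union bound and two test sets, and needs no comparison theorem. For general sequences of densities, with constants independent of the number of levels, neither of the exponents $1$ and $1/2$ can be increased.

**Key words:** Markov chain, tempering, torpid mixing, spectral gap, conductance.

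**AMS Subject Classification:** Primary 65C40; Secondary 60J22.

## 1 Introduction

Parallel tempering [2] and simulated tempering [3; 8] sample a multimodal distribution by linking it to a sequence of flatter ones, under which the modes communicate more easily. Madras and Zheng [7] proved that this gives rapid mixing on the mean-field Ising model. Bhatnagar and Randall [1] found that it fails on the three-state mean-field Potts model at the critical temperature.

Woodard, Schmidler and Huber placed these examples in a general theory, with lower bounds on the spectral gap in [12] and upper bounds in [13]. Further lower bounds have since been obtained by Lee and Shen [5] and Rudzis [9], among others. Our subject is the main result of [13], its Theorem 3.1. It says that tempering is slow when some set is hard to enter at low temperatures and loses most of its probability at higher ones. Its constants do not depend on the number of levels, so it can rule out all temperature schedules at once.

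For the swapping chain, the proof in [13] replaces the kernel by a mixture of its component moves. This takes a comparison lemma and an inequality from [7] for the gap of a power. The conductance of one set is then estimated by summing over the proposals of one swap scheme, and the modifications for the other scheme are left to the reader. The proof for simulated tempering is described as similar and deferred to Woodard's thesis [11]. We know of no other proof of the theorem, although Schmidler and Woodard [10] prove related bounds for adaptive algorithms.

Here we prove the whole theorem in about a page. The main idea is to measure everything against the low-temperature level at which the given set is *most probable*. For both chains, every individual move then obeys the same bound on its exit probability, so that no sum over proposals has to be estimated. The result for swapping follows at once, for either scheme. For simulated tempering, the maximizing level supplies a second test set, and combining the two estimates eliminates the one unknown probability.

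The test set for the swapping chain is that of [13], as is the idea of choosing between a set and its complement when estimating a swap. Indicator test functions [4] and the union bound for a stationary chain [6, Section 7.2] are standard. We have not seen the argument in [11], so we claim no novelty for the test sets used for simulated tempering. For that chain our comparison is with the bound and the description given in [13].

The bounds are stated in Section 3 and proved in the Appendix. Section 4 shows that the exponents in Theorem 3.1 are optimal, and Section 5 explains why they differ.

## 2 Preliminaries

Let $K$ be a Markov kernel that is reversible with respect to a probability measure $\mu$, and let $(\cdot,\cdot)_\mu$ be the inner product of $L_2(\mu)$. All sets are assumed measurable. The *spectral gap* of $K$ is

$$\mathbf{Gap}(K)=\inf_f\frac{\mathscr E_K(f)}{\mathrm{Var}_\mu(f)},\qquad 
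\mathscr E_K(f)=(f,(I-K)f)_\mu=\frac12\iint (f(x)-f(y))^2\mu(dx)K(x,dy), \tag{1}$$

where $f$ ranges over the real functions in $L_2(\mu)$ of positive variance. Allowing complex $f$ gives the same value. A family of chains mixes *torpidly* if its gap is exponentially small in the problem size.

For $0<\mu(S)<1$, the *exit probability* and the *conductance* of $S$ are

$$e_K(S)=\frac{(\mathbf 1_S,K\mathbf 1_{S^c})_\mu}{\mu(S)},\qquad \Phi_K(S)=\frac{e_K(S)}{\mu(S^c)}.$$

Thus $e_K(S)$ is the probability of leaving $S$ in one step, starting from $\mu$ conditioned on $S$. By reversibility, $\Phi_K(S)=\Phi_K(S^c)$.

### 2.1 Parallel and Simulated Tempering

We use the chains of [13]. Fix probability densities $\phi_0,\dots,\phi_N$ on a $\sigma$-finite measure space $(\mathscr X,\mathscr F,\lambda)$, the target being $\pi=\phi_N$. For each *level* $k$, fix a $\phi_k$-reversible kernel $T_k$. Write $n=N+1$ and $\phi[A]=\int_A\phi\,d\lambda$. Each chain is built from an update move $U$ and a move $V$ between levels.

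**Swapping chain.** The state is $x=(x_0,\dots,x_N)\in\mathscr X^{n}$, and $\mu$ has density $\prod_k\phi_k(x_k)$. The move $U$ picks a uniform level $k$ and applies $T_k$ to $x_k$. The move $V$ picks levels $k,l$ and exchanges $x_k$ and $x_l$ with probability

$$\min\left\{1,\frac{\phi_k(x_l)\phi_l(x_k)}{\phi_k(x_k)\phi_l(x_l)}\right\}.$$

In scheme **SC1** the two levels are independent and uniform. In scheme **SC2** they form a uniform adjacent pair. *Parallel tempering* is the case $\phi_k\propto\pi^{\beta_k}$, with $0\le\beta_0<\dots<\beta_N=1$.

**Simulated tempering.** The state is $(z,k)\in\mathscr X\times\{0,\dots,N\}$, and $\mu$ has density $\phi_k(z)/n$. The move $U$ applies $T_k$ to $z$. The move $V$ proposes a level $l$ and passes to $(z,l)$ with probability $\min\{1,\phi_l(z)/\phi_k(z)\}$. In scheme **ST1** the proposal is uniform on $\{0,\dots,N\}$. In scheme **ST2** it is uniform on $\{k-1,k+1\}$, and is rejected if out of range.

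In both cases $U$ and $V$ are $\mu$-reversible. The transition kernel, written $P_{sc}$ or $P_{st}$, is

$$P=QTQ,\qquad T=\tfrac12(I+U),\qquad Q=\tfrac12(I+V).$$

Since $U$ is a contraction on $L_2(\mu)$, we have $(f,Pf)_\mu=(Qf,TQf)_\mu\ge0$. Hence $\mathbf{Gap}(P)\le1$.

## 3 Upper Bounds on the Spectral Gaps

Let $A\subset\mathscr X$ satisfy $0<\phi_k[A]<1$ for all $k$. Its *persistence* and *overlap*, as defined in [13], are

$$\gamma(A,k)=\min\left\{1,\frac{\phi_k[A]}{\phi_N[A]}\right\},\qquad 
\delta(A,k,l)=\frac1{\phi_k[A]}\int_A\min\{\phi_k,\phi_l\}\,d\lambda .$$

Given $k^*\in\{0,\dots,N\}$, call the levels $k\ge k^*$ *cold* and the others *hot*. Set

$$\begin{aligned}
\epsilon_{sc}&=\max_{k\ge k^*,\;l<k^*}\gamma(A,k)\max\{\Phi_{T_k}(A),\,\delta(A,k,l),\,\delta(A^c,k,l)\},\\
\epsilon_{st}&=\max_{k\ge k^*,\;l<k^*}\gamma(A,k)\max\{\Phi_{T_k}(A),\,\delta(A,k,l)\}.
\end{aligned}\tag{2}$$

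When $k^*=0$ the overlaps are omitted, and both quantities equal $\max_k\gamma(A,k)\Phi_{T_k}(A)$.

**Theorem 3.1.** *Let $0<\phi_k[A]<1$ for all $k$, and let $k^*\in\{0,\dots,N\}$. The swapping chain with scheme **SC1** or **SC2**, and the simulated tempering chain with scheme **ST1**, satisfy*

$$\mathbf{Gap}(P_{sc})\le\tfrac32\,\epsilon_{sc},\qquad \mathbf{Gap}(P_{st})\le\sqrt{3\,\epsilon_{st}}.$$

Under the same hypotheses, Theorem 3.1 of [13] asserts the bounds $12\,\epsilon_{sc}$ and $192\,\epsilon_{st}^{1/4}$. The first follows immediately. The second follows because the gap is at most one, so that

$$\mathbf{Gap}(P_{st})\le\mathbf{Gap}(P_{st})^{1/2}\le(3\epsilon_{st})^{1/4}.$$

As in [13], the dependence on the schedule can be removed for tempered densities. Let $\mathscr B$ be the set of $\beta\in[0,1]$ for which $\pi^\beta$ is integrable. For $\beta\in\mathscr B$, let $\pi_\beta\propto\pi^\beta$ and fix a $\pi_\beta$-reversible kernel $T_\beta$. Given $\beta^*\in[0,1]$, define $\bar\epsilon_{sc}$ and $\bar\epsilon_{st}$ as in (2), with $\pi_\beta,\pi_{\beta'},T_\beta$ in place of $\phi_k,\phi_l,T_k$, taking suprema over $\beta\ge\beta^*>\beta'$ in $\mathscr B$. The overlaps are omitted if there is no such $\beta'$.

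**Corollary 3.1.** *Let $0<\pi[A]<1$. For every schedule in $\mathscr B$, parallel tempering with either swap scheme has gap at most $\frac32\bar\epsilon_{sc}$, and simulated tempering with scheme **ST1** has gap at most $\sqrt{3\bar\epsilon_{st}}$.*

To see this, apply Theorem 3.1 with the cold levels being those with $\beta_k\ge\beta^*$.

The theorem in [13] does not cover scheme **ST2**. A few more lines in the Appendix give a bound for it too.

**Proposition 3.1.** *Let $N\ge1$, and let $A$ and $k^*$ be as in Theorem 3.1. With scheme **ST2**, $\mathbf{Gap}(P_{st})\le5\,\epsilon_{st}^{2/3}$.*

## 4 Examples

These examples show that neither exponent in Theorem 3.1 can be raised while keeping an absolute constant. They are not used in its proof.

In both, $\mathscr X=\{0,1\}$ with counting measure, $A=\{1\}$ and $k^*=0$. The kernel $T_k$ draws a fresh sample from $\phi_k$ with probability $s_k$ and otherwise holds, so that $\Phi_{T_k}(A)=s_k$.

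### 4.1 Optimality of the Exponent for the Swapping Chain

Take $N=1$, both densities uniform, and $s_0=s_1=s$. Then $\epsilon_{sc}=s$, and the largest eigenvalue of $T$ on functions of mean zero is $1-s/4$. Since $Q$ is a contraction on these functions, $\mathbf{Gap}(P_{sc})\ge\epsilon_{sc}/4$ for either scheme. Now let $s\to0$.

### 4.2 Optimality of the Exponent for Simulated Tempering

Take $N\ge1$ and $t=1/N$, and set

$$\phi_N(1)=\tfrac12,\quad s_N=t^2,\qquad\qquad \phi_k(1)=\tfrac t2,\quad s_k=t\quad(k<N).$$

Then $\epsilon_{st}=t^2$, which tends to zero as $N\to\infty$. We show that with scheme **ST1**,

$$\mathbf{Gap}(P_{st})\ge t/80=\sqrt{\epsilon_{st}}/80 .$$

Given $f$, write $u_k=f(0,k)$ and $v_k=f(1,k)$. Subtract a constant from $f$ so that $\sum_ku_k=0$. Put

$$S_1=\sum_{k=0}^Nu_k^2=\frac1n\sum_{k<l}(u_k-u_l)^2,\qquad S_2=\sum_{k<N}\left[(v_k-u_k)^2+(v_N-v_k)^2\right].$$

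Expanding $QTQ$ shows that $8P_{st}\ge U+V$ entrywise. The weight $\mu(x)(U+V)(x,y)$ is at least $1/(2n^2)$ on each edge $\{(0,k),(0,l)\}$. For $k<N$, it is at least $t^2/(4n)$ on the edges $\{(0,k),(1,k)\}$ and $\{(1,k),(1,N)\}$. Therefore

$$8n\,\mathscr E_{P_{st}}(f)\ge\tfrac12S_1+\tfrac{t^2}4S_2 .$$

Apply the Cauchy–Schwarz inequality to $v_k=u_k+(v_k-u_k)$ and to $v_N=u_k+(v_k-u_k)+(v_N-v_k)$. Since $Nt=1$, this gives

$$n\,\mathrm{Var}_\mu(f)\le S_1+\frac t2\sum_{k<N}(v_k^2+v_N^2)\le S_1+\frac{5t}2(S_1+S_2)\le\frac{10}t\left(\tfrac12S_1+\tfrac{t^2}4S_2\right).$$

The claim follows from (1).

## 5 Interpretation of the Bounds

Let $a$ be the largest probability of $A$ at a cold level. Let $m$ be the stationary probability that some cold level holds a point of $A$. With $\epsilon$ the appropriate quantity in (2), the Appendix shows for both chains that

$$\mathbf{Gap}(P)\le\tfrac32\,\epsilon\,\frac am .$$

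The swapping chain occupies all levels at once, so $m\ge a$ and nothing more is needed.

Simulated tempering occupies one level at a time, and $m$ can be as small as $a/n$. But if $m/a$ is small, a uniform proposal rarely finds another cold level that will accept a point of $A$. The chain is then trapped in $A$ at the maximizing level, which gives

$$\mathbf{Gap}(P_{st})\le\tfrac32\,\epsilon+\frac ma .$$

The two obstructions balance when $m/a$ is of order $\sqrt\epsilon$, as it is in Section 4.2.

## 6 Conclusion

The torpid mixing bounds of [13] follow from the exit probabilities of single moves, with no auxiliary chain. Persistence enters only through the inequality $\gamma(A,k)\ge\phi_k[A]/a$, so Theorem 3.1 remains true with this smaller ratio in its place. Because each swap is bounded separately, the result for the swapping chain also holds for any fixed distribution of the proposed pair of levels.

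## Appendix A: Proof of the Upper Bounds

Let $P$ be either chain, let $G=\mathbf{Gap}(P)$, and let $\epsilon$ be the corresponding quantity in (2).

**Lemma A.1.** *If $0<\mu(S)<1$, then $G\,\mu(S^c)\le\frac12e_U(S)+e_V(S)$.*

*Proof.* Taking $f=\mathbf 1_S$ in (1) gives $G\mu(S^c)\le e_P(S)$. Now run the moves $Q,T,Q$ from $\mu$, so that each of them starts in distribution $\mu$. A path from $S$ to $S^c$ must leave $S$ in one of the three moves. Hence $e_P(S)\le e_T(S)+2e_Q(S)=\frac12e_U(S)+e_V(S)$. □

**Proof of Theorem 3.1.** Write $a_k=\phi_k[A]$. Let $j$ be a cold level maximizing $a_k$, and put $a=a_j$. For cold $k$ we have $\gamma(A,k)=a_k/\max\{a_k,a_N\}\ge a_k/a$. So for cold $k$ and hot $l$,

$$a_k\Phi_{T_k}(A)\le\epsilon a,\qquad a_k\delta(A,k,l)\le\epsilon a, \tag{3}$$

and for the swapping chain also $a_k\delta(A^c,k,l)\le\epsilon a$.

*The first test set.* Let $B$ be the set of states in which no cold level holds a point of $A$. For the two chains, respectively,

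$$B=\{x: x_k\notin A\text{ for all }k\ge k^*\},\qquad B=\{(z,k):z\notin A\text{ or }k<k^*\}.$$

Then $0<\mu(B)<1$. Start from $\mu$ conditioned on $B$, and condition also on the levels involved in the move. A point at a hot level $l$ then has density $\phi_l$, and a point at a cold level $k$ has density $\phi_k\mathbf 1_{A^c}/(1-a_k)$. In the swapping chain these points are independent. Only three kinds of move can leave $B$.

1. An update at a cold level $k$ leaves with probability $e_{T_k}(A^c)=a_k\Phi_{T_k}(A)$.

2. In simulated tempering, a proposal from a hot level $l$ to a cold level $k$ leaves with probability $\int_A\min\{\phi_l,\phi_k\}\,d\lambda=a_k\delta(A,k,l)$.

3. In the swapping chain, a proposed swap between a cold level $k$ and a hot level $l$ leaves with probability $J/(1-a_k)$, where
$$J=\int_{w\in D^c}\int_{z\in D}\min\{\phi_k(z)\phi_l(w),\,\phi_l(z)\phi_k(w)\}\,\lambda(dz)\lambda(dw)$$
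and $D=A^c$. The integrand is symmetric in $z$ and $w$, so $D=A$ gives the same value. Both densities have total mass one, so one of these two choices satisfies $\phi_l[D]\le\phi_k[D]$. For that choice, moving the inner integral inside the minimum gives
$$J\le\phi_k[D]\int_{D^c}\min\{\phi_l,\phi_k\}\,d\lambda=(1-a_k)\,a_k\,\delta(D^c,k,l).$$

In each case the probability is at most $\epsilon a$. Averaging over the levels gives $e_U(B),e_V(B)\le\epsilon a$. With $m=\mu(B^c)$, Lemma A.1 yields

$$G\,m\le\tfrac32\,\epsilon a. \tag{4}$$

For the swapping chain, $m\ge\mu(x_j\in A)=a$. Hence $G\le\frac32\epsilon$, as claimed.

*The second test set.* For simulated tempering with scheme **ST1**, we have $m=\frac1n\sum_{k\ge k^*}a_k$. Let $C=A\times\{j\}$, so that $\mu(C^c)=1-a/n$.

Taking $k=j$ in (3) gives $\Phi_{T_j}(A)\le\epsilon$, and $\delta(A,j,l)\le\epsilon$ for hot $l$. For cold $l$, the definition of overlap gives $\delta(A,j,l)\le a_l/a$. Therefore

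$$\begin{aligned}
e_U(C)&=(1-a)\,\Phi_{T_j}(A)\le\epsilon\,\mu(C^c),\\
e_V(C)&=\frac1n\sum_{l\ne j}\delta(A,j,l)\le\frac{k^*}n\,\epsilon+\frac{m-a/n}{a}\le\left(\epsilon+\frac ma\right)\mu(C^c),
\end{aligned}$$

where the last step uses $k^*\le n-a$ and $m\le1$. Lemma A.1 now gives $G\le\frac32\epsilon+m/a$. Multiply by $G$, and use $G\le1$ and (4):

$$G^2\le\tfrac32\,\epsilon\,G+\frac{Gm}a\le3\epsilon. \qquad\square$$

**Proof of Proposition 3.1.** The proof of (4) did not use the distribution of the proposed level, so (4) holds for scheme **ST2**. Since $m\ge a/n$, it gives $G\le\frac32n\epsilon$.

We combine this with the familiar diffusive bound for nearest-neighbor moves (noted, for instance, in [14]). The function $f(z,k)=k$ has variance $(n^2-1)/12\ge n^2/16$. It changes by at most $2$ in one step of $P$, so $\mathscr E_P(f)\le2$ and $G\le32/n^2$. Hence

$$G^3\le\left(\tfrac32n\epsilon\right)^2\cdot\frac{32}{n^2}=72\,\epsilon^2,$$

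and $G\le5\,\epsilon^{2/3}$. □
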